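# Matrix compatibility and optimal rates for approximating degree-one measures of concordance by finitely many correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation of measures of concordance of degree one by $n$ correlations of transformed ranks is studied, with the error measured uniformly over copulas. It is shown that if all $3\times3$ matrices of such a measure are positive semi-definite, then the measure is within $cn^{-3/2}$ of a linear combination of $n$ transformed rank correlations, where $c$ is an absolute constant. This order is optimal for Gini's gamma, even among arbitrary functions of $n$ correlations. Without the condition on $3\times3$ matrices, the worst-case error is shown to equal $1/2$ for every $n\ge2$. If the approximant must itself be a measure of concordance, the optimal order is $1/n$ for Gini's gamma and $(\log n)/n$ in the worst case over generalized Gini's gammas.

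## 1 Introduction

A measure of concordance $\kappa$ assigns a number in $[-1,1]$ to the copula $C$ of two continuous random variables, and this number grows with their tendency to move together. Several classical examples have the form
$$\rho_{f,g}(C)=\rho(f(U),g(V)),\qquad (U,V)\sim C,\tag{1}$$
where $\rho$ is Pearson's correlation coefficient. If $f=g$ is the quantile function of a nondegenerate symmetric distribution $G$ with finite variance, then (1) is called a *$G$-transformed rank correlation*. Spearman's rho, Blomqvist's beta and Gaussian rank correlation are of this type (Hofert & Koike, 2019).

The pairwise values of $\kappa$ on a $d$-dimensional copula form a *$\kappa$-matrix*. The set $\mathcal R_d(\kappa)$ of all these matrices is the *compatible set* of $\kappa$. For a $G$-transformed rank correlation it is contained in the set $\mathcal P_d$ of correlation matrices.

Gini's gamma $\gamma$ is not a $G$-transformed rank correlation. However, Koike & Hofert (2023) wrote it as a continuous mixture of them, and obtained mixture representations for a class of *generalized Gini's gammas* $\gamma_\nu$. They deduced that $\mathcal R_d(\gamma_\nu)\subseteq\mathcal P_d$, and asked whether all measures of concordance of degree one have a useful correlation representation.

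We determine how far such representations can be shortened, and how far short representations extend to other measures. Let $e_n(\kappa)$ be the smallest error, uniformly over copulas, with which $\kappa$ can be computed from $n$ correlations of the form (1). The transforms may depend on $\kappa$ and $n$ but not on the copula, and any function of the $n$ values is allowed.

Our first contribution shows that compatibility in dimension three governs this error. For $n\ge2$, with suprema taken over measures of concordance of degree one,
$$\sup_{\kappa:\ \mathcal R_3(\kappa)\subseteq\mathcal P_3}e_n(\kappa)\asymp e_n(\gamma)\asymp n^{-3/2},\qquad\text{whereas}\qquad \sup_\kappa e_n(\kappa)=\frac12$$
(see Theorems 1, 2 and 3). The first relation is an approximate converse to the argument of Koike & Hofert (2023): a compatibility bound yields a correlation representation, with signed weights. It also shows that Gini's gamma is a hardest case, up to a constant. The second relation shows that, in the worst case over all measures of degree one, no fixed number of correlations does better than two.

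Our second contribution concerns approximants which are themselves measures of concordance. For Gini's gamma the optimal order is then $1/n$, so the monotonicity axiom costs a factor of order $\sqrt n$ (see Theorem 4). The worst-case order over generalized Gini's gammas is $(\log n)/n$ (see Theorem 5). Both orders are attained by mixtures.

Earlier work compares Gini's gamma with one prescribed correlation. Kokol Bukovšek, Košir, Mojškerc & Omladič (2021) found its exact region with Blomqvist's beta. Ansari, Rockel & Steinmaßl (2026) found its exact region with Spearman's rho $\rho_{\rm S}$, which gives $\max|\rho_{\rm S}-\gamma|=0.34406\ldots$. Like the latter authors, we separate signs and magnitudes of centered ranks and use transport duality. We know of no earlier bounds for optimally chosen families of $n$ correlations.

The exponent $3/2$ is classical in approximation theory. It is the exponent of the Kolmogorov widths of the Sobolev class $W_1^2$ in the uniform norm (Gluskin, 1974; Kashin, 1977), which in essence describe uniform low-rank approximation of $\min(x,y)$. The upper bound for $\gamma$ alone is thus essentially known. Moreover, Temlyakov's theorem gives the order $n^{-2r+1/2}$ for uniform rank-$n$ approximation of bivariate periodic functions with mixed smoothness $r>1$ in $L^1$ (see Equation (1.1) in Bazarkhanov & Temlyakov, 2015). Our upper bound concerns kernels at the endpoint $r=1$ which may be unbounded. Our lower bounds concern a weaker norm than the uniform one, as well as nonlinear and monotone approximants.

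Section 2 introduces kernels of measures of concordance. Section 3 proves the upper bound under three-dimensional compatibility. Section 4 shows that its order cannot be improved and that its assumption cannot be dropped. Section 5 treats mixtures and monotone approximants, and Section 6 lists remaining questions.

## 2 Measures of concordance of degree one and their kernels

Write $\mathcal C_2$ for the set of bivariate copulas, and let $M(u,v)=\min(u,v)$ and $\Pi(u,v)=uv$. A map $\Psi:\mathcal C_2\to\mathbb R$ is *monotone* if $\Psi(C)\le\Psi(C')$ whenever $C\le C'$ pointwise. A *measure of concordance* (Scarsini, 1984) is a continuous monotone map $\kappa$ with $\kappa(M)=1$ which is invariant under exchanging $U$ and $V$ and changes sign when $V$ is replaced by $1-V$. It is *of degree one* if it is affine in $C$.

We use two published results.

1. (Edwards & Taylor, 2009.) The measures of concordance of degree one are exactly the maps $\kappa(C)=\int(C-\Pi)\,d\mu$, where $\mu$ is a Borel measure on $(0,1)^2$ which is invariant under the symmetries of the square and satisfies $\int(M-\Pi)\,d\mu=1$.

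2. (Koike & Hofert, 2023, Propositions 2 and 5 and Theorem 3.) Every $G$-transformed rank correlation is a measure of concordance of degree one. Let $\beta_p$, $0<p\le\frac12$, be the one for which $G$ has masses $p,1-2p,p$ at $-1,0,1$. The *generalized Gini's gammas*, for which $\mu$ is concentrated on the two diagonals, are the mixtures $\gamma_\nu=\int\beta_p\,d\nu(p)$ with a probability measure $\nu$ on $(0,\frac12]$. They satisfy $\mathcal R_d(\gamma_\nu)\subseteq\mathcal P_d$ for all $d$. Gini's gamma corresponds to $d\nu(p)=8p\,dp$.

**Definition 1 (Approximation errors).** A map $\Psi:\mathcal C_2\to\mathbb R$ *uses $n$ correlations* if $\Psi=\Phi(\rho_{f_1,g_1},\dots,\rho_{f_n,g_n})$ for some nonconstant $f_i,g_i\in L^2(0,1)$ and some function $\Phi:\mathbb R^n\to\mathbb R$. The infimum of $\sup_{C\in\mathcal C_2}|\kappa(C)-\Psi(C)|$ is denoted by

- $e_n(\kappa)$, if $\Psi$ ranges over all maps using $n$ correlations;
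- $e_n^{\rm mon}(\kappa)$, if $\Psi$ ranges over the monotone maps using $n$ correlations;
- $e_n^{\rm lin}(\kappa)$, if $\Psi$ ranges over linear combinations of $n$ $G$-transformed rank correlations;
- $e_n^{\rm mix}(\kappa)$, if $\Psi$ ranges over convex combinations of $n$ $G$-transformed rank correlations.

In the last two cases each term may have its own $G$.

Clearly $e_n\le e_n^{\rm lin}$ and $e_n^{\rm mon}\le e_n^{\rm mix}$. The optimal error among measures of concordance using $n$ correlations lies between $e_n^{\rm mon}$ and $e_n^{\rm mix}$.

Throughout, $|A|$ is the Lebesgue measure of $A$, $(f\otimes g)(s,t)=f(s)g(t)$, and $\lesssim$ hides an absolute constant. For $u\in(0,1)$ let $\hat u=2\min(u,1-u)$ and $\operatorname{sg}(u)=\operatorname{sign}(2u-1)$. Then $U$ is uniform if and only if $\hat U$ is uniform and $\operatorname{sg}(U)$ is an independent fair sign.

For a Borel function $H$ on $(0,1]^2$, let
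$$\|H\|=\sup\mathbb E|H(S,T)|,\qquad \Lambda_H(C)=\mathbb E[\operatorname{sg}(U)\operatorname{sg}(V)H(\hat U,\hat V)],\quad (U,V)\sim C.$$
The supremum is over all pairs $(S,T)$ with standard uniform margins, and $\Lambda_H$ is defined when $\|H\|<\infty$ (see Vershik, Zatitskiy & Petrov, 2014 for norms of this kind). The seminorm $\|\cdot\|$ is countably subadditive, and
$$|\Lambda_H(C)|\le\|H\|,\qquad\|f\otimes g\|\le\|f\|_2\|g\|_2,\qquad\|\mathbf 1_{A\times B}\|\le\min(|A|,|B|).\tag{2}$$
By the *survival function* of a measure on $(0,1]^2$ we mean the mass of $[s,1]\times[t,1]$ as a function of $(s,t)$.

**Lemma 1 (Kernel representation).** The measures of concordance of degree one are exactly the maps $\Lambda_K$, where $K$ is the survival function of a symmetric Borel measure $\hat\mu$ on $(0,1]^2$ with
$$\int_0^1K(s,s)\,ds=\int\min(s,t)\,d\hat\mu(s,t)=1.$$
The *kernel* $K$ satisfies
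$$0\le K(s,t)\le\tfrac12\{K(s,s)+K(t,t)\}.\tag{3}$$

*Proof.* Let $\hat\mu$ be one quarter of the image of $\mu$ under $(x,y)\mapsto(\hat x,\hat y)$. This defines a bijection between invariant measures $\mu$ and symmetric measures $\hat\mu$. Almost surely,
$$1-\mathbf 1_{\{U\le x\}}-\mathbf 1_{\{U\le1-x\}}=\operatorname{sg}(U)\mathbf 1_{\{\hat U\le\hat x\}}.$$
Taking covariances, we see that the sum of $C-\Pi$ over $(x,y)$, $(1-x,y)$, $(x,1-y)$ and $(1-x,1-y)$ equals
$$\mathbb E\big[\operatorname{sg}(U)\operatorname{sg}(V)\mathbf 1_{\{\hat U\le\hat x,\ \hat V\le\hat y\}}\big].$$
Integrate with respect to $\mu/4$. For $C=M$ this shows that the normalizations of $\mu$ and $\hat\mu$ agree. For general $C$, Fubini's theorem then gives $\kappa=\Lambda_K$. Finally, $K(s,s)+K(t,t)-2K(s,t)=\hat\mu([s,t)^2)\ge0$ for $s<t$. ∎

**Example 1 (Examples of kernels).**

1. Let $g\in L^2(0,1)$ be nonzero, nonnegative and non-increasing. Then $u\mapsto\operatorname{sg}(u)g(\hat u)$ is non-decreasing, and $\Lambda_{g\otimes g}$ is $\|g\|_2^2$ times a $G$-transformed rank correlation.

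2. The kernel of $\beta_p$ is $(2p)^{-1}\mathbf 1_{(0,2p]^2}$. Hence $\gamma_\nu$ has kernel
$$K(s,t)=k(\max(s,t)),\qquad k(s)=\tilde\nu([s,1]),$$
where $\tilde\nu$ is the image of $d\nu(p)/(2p)$ under $p\mapsto2p$. Every left-continuous non-increasing $k\ge0$ with integral one arises in this way. For Gini's gamma, $k(s)=2(1-s)$ and $\tilde\nu$ is twice the Lebesgue measure.

A function $\sum_{i=1}^nf_i\otimes g_i$ with $f_i,g_i\in L^2(0,1)$ is said to have *rank at most $n$*. Let $\sigma_n(H)$ be the $\|\cdot\|$-distance from $H$ to the set of such functions.

**Lemma 2 (From low rank to correlations).** If $\kappa$ is of degree one with kernel $K$, then $e^{\rm lin}_{6n}(\kappa)\le\sigma_n(K)$.

*Proof.* Since $K$ is symmetric, symmetrizing an approximant does not increase its error. By polarization, the result is a sum of $2n$ terms $\pm f\otimes f$. By (2), we may take each $f$ to be a step function at an arbitrarily small cost. Then $f=g-h$ with bounded, nonnegative and non-increasing $g$ and $h$, and
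$$f\otimes f=2\,g\otimes g+2\,h\otimes h-(g+h)\otimes(g+h).$$
Part 1 of Example 1 and (2) complete the proof. ∎

## 3 Approximation under three-dimensional compatibility

A kernel can be unbounded near the axes. We first show that compatibility limits the interaction between ranks lying at very different depths in the tails.

**Lemma 3 (Off-diagonal bound).** Let $\kappa$ be of degree one with kernel $K$ and $\mathcal R_3(\kappa)\subseteq\mathcal P_3$. Then
$$\int_0^1K(s,\theta s)\,ds\le\theta^{-1/2},\qquad0<\theta\le1.$$

*Proof.* Let $S,\zeta,\omega$ be independent, where $S$ is uniform, $\zeta$ is a fair sign, and $\omega$ is a sign with $\mathbb P(\omega=-1)=\theta$. Put $T=\theta S$ if $\omega=-1$, and $T=\theta+(1-\theta)S$ otherwise. Then $T$ is uniform.

Define uniform variables $U_1,U_2,U_3$ by letting $(\operatorname{sg}(U_i),\hat U_i)$ be $(\zeta,S)$, $(\zeta\omega,S)$ and $(\zeta,T)$, respectively. Their $\kappa$-matrix satisfies
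$$\kappa_{12}=1-2\theta,\qquad\kappa_{13}-\kappa_{23}=\mathbb E[(1-\omega)K(S,T)]=2\theta\int_0^1K(s,\theta s)\,ds.$$
This matrix is a Gram matrix of unit vectors, so $\kappa_{13}-\kappa_{23}\le\sqrt{2-2\kappa_{12}}=2\sqrt\theta$. ∎

Away from the axes, a kernel is a rescaled copula. We expand copulas in the Faber–Schauder system.

**Lemma 4 (Expansion of a copula).** For every $C\in\mathcal C_2$ there are Borel maps $\mathbf u_j,\mathbf v_j:[0,1]\to\mathbb R^{3\cdot2^j}$, $j\ge0$, whose values have $\ell^1$-norm at most $3\cdot2^{-j/2}$, such that
$$C(x,y)=\sum_{j\ge0}\langle\mathbf u_j(x),\mathbf v_j(y)\rangle.$$

*Proof.* For a dyadic interval $I\subseteq[0,1]$, let $h_I$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. The function $\phi_I(x)=|I|^{-1}\int_0^xh_I$ takes values in $[0,\frac12]$ and vanishes outside the interior of $I$. The Haar expansion $\mathbf 1_{[0,x]}=x+\sum_I\phi_I(x)h_I$ converges in $L^2$. Hence, for $(U,V)\sim C$,
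$$C(x,y)=xy+\sum_{I,J}c_{IJ}\phi_I(x)\phi_J(y),\qquad c_{IJ}=\mathbb E[h_I(U)h_J(V)].$$
We have $|c_{IJ}|\le\mathbb P(U\in I,V\in J)\le\min(|I|,|J|)$. At a given point at most one $I$ and one $J$ of each length contribute, so the series converges absolutely.

The terms with $|J|\le|I|=2^{-j}$ add up to $\sum_{|I|=2^{-j}}\phi_I(x)\psi_I(y)$, where $\psi_I=\sum_{|J|\le|I|}c_{IJ}\phi_J$. Moreover,
$$\sum_{|I|=2^{-j}}|\psi_I(y)|\le\sum_{|J|\le2^{-j}}|J|\,\phi_J(y)\le2^{-j}.$$
These terms therefore form the inner product of $(2^{-j/2}\phi_I(x))_I$ and $(2^{j/2}\psi_I(y))_I$. Both vectors lie in $\mathbb R^{2^j}$ and have $\ell^1$-norm at most $2^{-j/2}$. The terms with $|I|<|J|=2^{-j}$ are treated in the same way. Concatenate the vectors, and append the coordinates $x$ and $y$, respectively, when $j=0$. ∎

There are infinitely many tail scales, and they have to share the same $n$ correlations. The next lemma controls the resulting interference. We call unit vectors $z_{\alpha,i}\in\mathbb R^r$, indexed by integers $\alpha\ge0$ and $1\le i\le N$, an *$(N,r,\delta)$-family* if there are numbers $\eta_h$, $h\in\mathbb Z$, with
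$$\big|\langle z_{\alpha,i},z_{\alpha',i'}\rangle-\mathbf 1_{\{(\alpha,i)=(\alpha',i')\}}\big|\le\eta_{\alpha-\alpha'},\qquad\sum_{h\in\mathbb Z}2^{-|h|}\eta_h\le\delta.$$
We adapt two known constructions: mutually unbiased bases (Ivanović, 1981) and graphs of polynomials over finite fields (see DeVore, 2007).

**Lemma 5 (Almost orthogonal families).**

1. For integers $N\ge3$ and $L\ge1$, there is an $(N,\,4NL,\,8N^{-1/2}2^{-L})$-family.
2. If $q\ge2$ is a power of two and $N\le q^{10}$, there is an $(N,\,q^2,\,34/q)$-family.

*Proof.* For Part 1, choose an odd prime $q\in[N,2N]$ and identify $(\mathbb C^q)^L$ with $\mathbb R^{2qL}$. Let $z_{\alpha,i}$ vanish outside the block numbered $\alpha\bmod L$. In that block, let its coordinates be
$$q^{-1/2}\exp\big(2\pi\sqrt{-1}\,(\lfloor\alpha/L\rfloor x^2+ix)/q\big),\qquad x=0,\dots,q-1.$$
We can take $\eta_h=0$ if $h=0$ or $L\nmid h$. Quadratic Gauss sums have modulus $\sqrt q$, so we can take $\eta_h=q^{-1/2}$ if $L\mid h$ and $qL\nmid h$. Take $\eta_h=1$ otherwise. The weighted sum is at most $4q^{-1/2}2^{-L}+4\cdot2^{-qL}\le8q^{-1/2}2^{-L}$.

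For Part 2, assign distinct polynomials of degree at most $10$ over $\mathbb F_q$ to the $qN\le q^{11}$ pairs $(\alpha\bmod q,\,i)$. Let $z_{\alpha,i}$ be $q^{-1/2}$ times the indicator of the corresponding graph in $\mathbb F_q^2$. Distinct polynomials agree in at most $10$ points. We can thus take $\eta_h=10/q$ for $|h|<q$ and $\eta_h=1$ otherwise. The weighted sum is at most $30/q+4\cdot2^{-q}\le34/q$. ∎

**Proposition 1 (Block-diagonal functions).** Let $(A_\alpha)_{\alpha\ge0}$ and $(B_\alpha)_{\alpha\ge0}$ each be a sequence of disjoint Borel subsets of $(0,1]$, with
$$\min(|A_\alpha|,|B_{\alpha'}|)\le2^{-|\alpha-\alpha'|}\sqrt{|B_\alpha||B_{\alpha'}|}\quad\text{for all }\alpha,\alpha'.\tag{4}$$
Suppose that $H$ agrees on $A_\alpha\times B_\alpha$ with the survival function of a measure of finite mass $m_\alpha$, and vanishes outside these blocks. If $w=\sum_\alpha m_\alpha|B_\alpha|<\infty$, then
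$$\sigma_n(H)\lesssim w\,(n+1)^{-3/2},\qquad n\ge0.$$

*Proof.* By (2), block $\alpha$ has norm at most $m_\alpha|B_\alpha|$. Hence $\|H\|\le w$, and it suffices to treat finitely many blocks. All functions below are then bounded.

By Sklar's theorem, $H$ equals on block $\alpha$ the product of $m_\alpha$ and a copula evaluated at two marginal survival functions. Lemma 4 therefore gives $H=\sum_{j\ge0}H_j$, where $H_j$ vanishes outside the blocks and
$$H_j(s,t)=m_\alpha\langle\mathbf u_{\alpha,j}(s),\mathbf v_{\alpha,j}(t)\rangle\quad\text{on }A_\alpha\times B_\alpha.$$
These vectors have $N_j=3\cdot2^j$ coordinates and $\ell^1$-norm at most $3\cdot2^{-j/2}$. In particular, $\|H_j\|\le9\cdot2^{-j}w$.

Given an $(N_j,r,\delta)$-family, define $\mathbb R^r$-valued functions by
$$\mathbf f(s)=\sqrt{m_\alpha}\sum_i(\mathbf u_{\alpha,j}(s))_i\,z_{\alpha,i}\ \ (s\in A_\alpha),\qquad \mathbf g(t)=\sqrt{m_\alpha}\sum_i(\mathbf v_{\alpha,j}(t))_i\,z_{\alpha,i}\ \ (t\in B_\alpha),$$
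and by zero elsewhere. The function $\langle\mathbf f(s),\mathbf g(t)\rangle$ has rank at most $r$. On $A_\alpha\times B_{\alpha'}$ it differs from $H_j$ by at most $9\cdot2^{-j}\sqrt{m_\alpha m_{\alpha'}}\,\eta_{\alpha-\alpha'}$, and outside these rectangles both functions vanish. By (2), (4) and the Cauchy–Schwarz inequality,
$$\sigma_r(H_j)\le9\cdot2^{-j}\sum_{\alpha,\alpha'}\sqrt{m_\alpha|B_\alpha|\,m_{\alpha'}|B_{\alpha'}|}\;2^{-|\alpha-\alpha'|}\eta_{\alpha-\alpha'}\le9\cdot2^{-j}w\,\delta.$$

Fix an integer $J\ge1$. We distribute the rank over the levels $j$, as in the discretization method of Maiorov (1975).

- For $j\le J$, use Part 1 of Lemma 5 with $L=2(J-j)+1$. The rank is at most $12\cdot2^j(2(J-j)+1)$ and the error is $\lesssim w\,2^{-3J/2}2^{-(J-j)/2}$.
- For $J<j\le2J$, use Part 2 with $q=2^{\lceil(3J-j)/4\rceil}$. This is allowed since $q\ge2$ and $N_j\le3q^8\le q^{10}$. The rank is at most $4\cdot2^J2^{-(j-J)/2}$ and the error is $\lesssim w\,2^{-3J/2}2^{-3(j-J)/4}$.
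- For $j>2J$, use the zero function. These errors add up to at most $9w\,2^{-2J}$.

The total rank is $\lesssim2^J$ and the total error is $\lesssim w\,2^{-3J/2}$. Together with $\|H\|\le w$ for small $n$, this proves the claim. ∎

**Theorem 1 (Compatibility implies approximability).** There is an absolute constant $c$ such that every measure of concordance $\kappa$ of degree one with $\mathcal R_3(\kappa)\subseteq\mathcal P_3$ satisfies
$$e_n^{\rm lin}(\kappa)\le cn^{-3/2},\qquad n\ge1.$$
Its kernel satisfies $\sigma_n(K)\le cn^{-3/2}$ as well.

*Proof.* Let $I_a=(2^{-a-1},2^{-a}]$ for integers $a\ge0$, and fix an integer $\ell\ge0$. On $I_a\times I_{a+\ell}$, the kernel is the survival function of the restriction of $\hat\mu$ to $[2^{-a-1},1]\times[2^{-a-\ell-1},1]$. This restriction has mass $m_{a,\ell}=K(2^{-a-1},2^{-a-\ell-1})$. Since $K(s,2^{-\ell}s)\ge m_{a,\ell}$ for $s\in I_{a+1}$, Lemma 3 gives
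$$\sum_{a\ge0}m_{a,\ell}|I_{a+\ell}|=2^{1-\ell}\sum_{a\ge0}m_{a,\ell}|I_{a+1}|\le2^{1-\ell/2}.\tag{5}$$

For an integer $0\le b<2\ell+2$, let $H_{\ell,b}$ be the restriction of $K$ to the blocks $A_\alpha\times B_\alpha=I_a\times I_{a+\ell}$ with $a=b+(2\ell+2)\alpha$. Condition (4) is trivial for $\alpha=\alpha'$. For $\alpha\ne\alpha'$ it follows from
$$\min(|A_\alpha|,|B_{\alpha'}|)\le2^\ell\min(|B_\alpha|,|B_{\alpha'}|)=2^{\ell-(\ell+1)|\alpha-\alpha'|}\sqrt{|B_\alpha||B_{\alpha'}|}.$$
Proposition 1 and (5) yield $\sigma_r(H_{\ell,b})\lesssim2^{-\ell/2}(r+1)^{-3/2}$ for all $r\ge0$.

Now $K$ is the sum of all $H_{\ell,b}$ and of the transposes of those with $\ell\ge1$. There are at most $4\ell+4$ summands for each $\ell$. Approximate each of them with rank $\lfloor c_0n2^{-\ell/6}\rfloor$, where $1/c_0=\sum_{\ell\ge0}(4\ell+4)2^{-\ell/6}$. The total rank is at most $n$, and
$$\sigma_n(K)\lesssim n^{-3/2}\sum_{\ell\ge0}(4\ell+4)\,2^{-\ell/4}\lesssim n^{-3/2}.$$
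Lemma 2 gives the bound on $e_n^{\rm lin}(\kappa)$ for $n\ge6$. For $n<6$, use $e_n^{\rm lin}(\kappa)\le1$. ∎

## 4 Lower bounds for arbitrary functions of correlations

All our lower bounds rest on a reduction to matrices. Its first step is a version of Smolyak's lemma on the optimality of linear methods (see Bakhvalov, 1971), modified to preserve monotonicity.

Let $J_1,\dots,J_m$ be a partition of $(0,1]$ into intervals, listed from left to right, with lengths $\lambda_i>0$. For a kernel $K$, let $\bar K_{ij}$ be its mean over $J_i\times J_j$.

**Proposition 2 (Reduction to matrices).** Let $\kappa$ be of degree one with kernel $K$. Suppose that $\Psi$ uses $n$ correlations and $\sup_C|\kappa(C)-\Psi(C)|\le\epsilon$. Then there are an $m\times m$ matrix $R$ of rank at most $n$ and numbers $a_i,b_i\ge0$ such that
$$|\bar K_{ij}-R_{ij}|\le a_i+b_j,\qquad\sum_{i=1}^m\lambda_i(a_i+b_i)\le\epsilon.\tag{6}$$
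If $\Psi$ is monotone, one can also ensure that
$$R_{ij}-R_{i'j}-R_{ij'}+R_{i'j'}\ge0\quad\text{for } i<i',\ j<j'.\tag{7}$$

*Proof.* The conditions $\hat u\in J_i$ and $\operatorname{sg}(u)=\pm1$ divide $(0,1)$ into $2m$ intervals, up to a null set, and hence divide the square into $4m^2$ rectangles. Let $\mathcal Q$ be the polytope of copulas whose density is constant on each rectangle. The set $\mathcal B=\mathcal Q-\mathcal Q$ is the unit ball of a norm $|\cdot|_{\mathcal B}$ on its linear span $\mathcal V$.

After standardizing $f_l$ and $g_l$, we have $\rho_{f_l,g_l}(C)=\int f_l\otimes g_l\,dC$. Thus the $n$ correlations, and likewise $\kappa$, define linear functionals on $\mathcal V$ by integration. Let $\mathcal N$ be the common null space of the correlations. Let $\mathcal D=\{D\in\mathcal V:D\le0\text{ pointwise}\}$ if $\Psi$ is monotone, and $\mathcal D=\{0\}$ otherwise. We claim that
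$$\kappa(E)\le2\epsilon|E|_{\mathcal B},\qquad E\in\mathcal N+\mathcal D.\tag{8}$$

It suffices to show $\kappa(E)\le2\epsilon$ when $E=C'-C=N+D$ with $C,C'\in\mathcal Q$, $N\in\mathcal N$ and $D\in\mathcal D$. By mixing both copulas with $\Pi$ and passing to the limit, we may assume that their densities are positive. For a large integer $r$, all $C_i=C+iE/r$ and $C_i+N/r$, $0\le i\le r$, belong to $\mathcal Q$. Then
$$\Psi(C_{i+1})\le\Psi(C_i+N/r)=\Psi(C_i),\qquad 0\le i<r.$$
Hence $\Psi(C')\le\Psi(C)$, which proves (8).

By (8), the functional $X\mapsto\inf_{E\in\mathcal N+\mathcal D}\{2\epsilon|X+E|_{\mathcal B}-\kappa(E)\}$ is finite and sublinear on $\mathcal V$. By the Hahn–Banach theorem it dominates a linear functional $\varphi$. Taking $E=0$ gives $|\varphi|\le2\epsilon$ on $\mathcal B$. Taking $X=-E$ shows that $L=\kappa-\varphi$ is nonpositive on $\mathcal N+\mathcal D$. In particular, $L$ vanishes on $\mathcal N$, so it is a linear combination of the $n$ correlations.

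Let $\chi_i(u)=\operatorname{sg}(u)\mathbf 1_{\{\hat u\in J_i\}}/\lambda_i$, and let $D_{ij}$ be the signed distribution function with density $\chi_i\otimes\chi_j$. It lies in $\mathcal V$, since $\Pi+tD_{ij}\in\mathcal Q$ for small $t$. We have $\kappa(D_{ij})=\bar K_{ij}$. The matrix $R_{ij}=L(D_{ij})$ has rank at most $n$, because $\int f_l\otimes g_l\,dD_{ij}=\langle f_l,\chi_i\rangle\langle g_l,\chi_j\rangle$.

For $i<i'$ we have $\int_0^u(\chi_i-\chi_{i'})\le0$ for all $u$. Hence $D_{ij}-D_{i'j}-D_{ij'}+D_{i'j'}\ge0$ pointwise for $i<i'$ and $j<j'$. This gives (7) in the monotone case.

Finally, let $(\pi_{ij})$ be a nonnegative matrix with row and column sums $(\lambda_i)$, and let $\omega_{ij}$ be signs. Both functions
$$\sum_{i,j}\pi_{ij}\big(|\chi_i|\otimes|\chi_j|\pm\omega_{ij}\,\chi_i\otimes\chi_j\big)$$
are densities of copulas in $\mathcal Q$. Thus $2\sum\pi_{ij}\omega_{ij}D_{ij}\in\mathcal B$, and so $\sum\pi_{ij}|\bar K_{ij}-R_{ij}|\le\epsilon$. Linear programming duality yields real numbers $a_i,b_j$ satisfying (6). Subtracting $\min_ia_i$ from each $a_i$ and adding it to each $b_j$ makes all of them nonnegative. ∎

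We will apply Proposition 2 on cells where the error is small. Given selected indices $i_1<\dots<i_r$ and an $m\times m$ matrix $X$, put
$$X^\Delta_{pq}=X_{i_pi_q}-X_{i_{p+1}i_q}-X_{i_pi_{q+1}}+X_{i_{p+1}i_{q+1}},\qquad1\le p,q<r.$$
This operation does not increase the rank. The sum of $X^\Delta$ over a rectangle of consecutive indices telescopes to a signed sum of four entries of $X$.

Let $F_i$ be the distribution function of the uniform law on $J_i$. For $\gamma_\nu$ we have $\bar K_{ij}=\int F_iF_j\,d\tilde\nu$, and therefore
$$\bar K^\Delta_{pq}=\int(F_{i_p}-F_{i_{p+1}})(F_{i_q}-F_{i_{q+1}})\,d\tilde\nu.\tag{9}$$
This vanishes if $|p-q|\ge2$. For Gini's gamma and cells of equal length, (9) gives
$$\bar K^\Delta_{pp}\ge\frac4{3m},\qquad\bar K^\Delta_{pq}=\frac1{3m}\quad\text{if }|p-q|=1.\tag{10}$$

**Theorem 2 (Optimality of the order $n^{-3/2}$).**

1. Gini's gamma satisfies $e_n(\gamma)\ge n^{-3/2}/192$ for all $n\ge1$.
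2. If $\nu$ is not singular with respect to the Lebesgue measure, then $\liminf_{n\to\infty} n^{3/2}e_n(\gamma_\nu)>0$.
3. If $\nu$ is singular, then $n^{3/2}e_n^{\rm lin}(\gamma_\nu)\to0$.

*Proof.* For Parts 1 and 2, apply Proposition 2 with $m$ cells of equal length, so that $\sum_i(a_i+b_i)\le m\epsilon$. Suppose that we have selected $4n$ cells with $a_i+b_i\le\eta$, and that all $\bar K^\Delta_{pp}\ge\tau>0$.

Restrict $\bar K^\Delta$ and $R^\Delta$ to the $2n$ odd indices. The first matrix is then diagonal, the second has rank at most $n$, and their entries differ by at most $8\eta$. The Eckart–Young theorem for the Frobenius norm gives $n\tau^2\le(2n)^2(8\eta)^2$, that is,
$$\eta\ge\frac{\tau}{16\sqrt n}.\tag{11}$$

For Part 1, take $m=8n$ and select the $4n$ cells with the smallest $a_i+b_i$. We may take $\eta=2\epsilon$ and, by (10), $\tau=1/(6n)$. Then (11) is the claim.

For Part 2, choose $c>0$ and a Borel set $E$ with $|E|>0$ on which $\tilde\nu$ dominates $c$ times the Lebesgue measure. Call a cell heavy if $|E\cap J_i|\ge3/(4m)$. The cell averages of $\mathbf 1_E$ converge to $\mathbf 1_E$ in $L^1$, so at least $|E|m/2$ cells are heavy when $m$ is large.

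For large $n$, take $m=\lceil16n/|E|\rceil$. Among the at least $8n$ heavy cells, select the $4n$ with the smallest $a_i+b_i$. We may take $\eta=m\epsilon/(4n)$. Since $F_{i_p}-F_{i_{p+1}}\ge\frac12$ on the right half of $J_{i_p}$, Equation (9) allows $\tau=c/(16m)$. Now (11) proves Part 2.

For Part 3, fix $\delta>0$. Write $\nu=\nu_1+\nu_2$, where $\nu_1$ is carried by a compact Lebesgue null subset of $(0,\frac12]$ and $\nu_2$ has mass at most $\delta$. Split $K=K_1+K_2$ accordingly. Theorem 1, applied after normalizing $\nu_2$, gives $\sigma_n(K_2)\lesssim\delta n^{-3/2}$.

The measure $\tilde\nu_1$ is finite. Cover its support by a finite union $O$ of relatively open intervals with $|O|\,\tilde\nu_1((0,1])\le\delta$. Proposition 1 with one block gives $\sigma_n(K_1\mathbf 1_{O\times O})\lesssim\delta n^{-3/2}$. Moreover, $K_1(s,t)=\min(k_1(s),k_1(t))$, where $k_1(s)=\tilde\nu_1([s,1])$ takes finitely many values outside $O$. Hence $K_1-K_1\mathbf 1_{O\times O}$ has finite rank, and $\limsup_n n^{3/2}\sigma_n(K)\lesssim\delta$. Let $\delta\to0$ and apply Lemma 2. ∎

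**Remark 1 (Indistinguishable copulas).** Fix any $n$ correlations, and let $\Psi$ be the midpoint of the range of $\gamma$ given their values. Part 1 then shows that some two copulas agree in all $n$ correlations while their Gini's gammas differ by at least $n^{-3/2}/100$.

Next we show that Theorem 1 fails without the compatibility assumption. The example pairs widely separated tail levels of one variable with distinct central levels of the other.

**Theorem 3 (Worst case over all measures of degree one).** For every $n\ge2$,
$$\sup_\kappa e_n(\kappa)=\sup_\kappa e_n^{\rm lin}(\kappa)=\frac12,$$
where $\kappa$ ranges over all measures of concordance of degree one.

*Proof.* For the upper bound, let $k(s)=K(s,s)$ and $H=(k\otimes1+1\otimes k)/4$. By (3), $|K-H|\le H$, so $\|K-H\|\le\frac12$. With $g=\min(k,y)$, the function
$$\frac1{4x}\big\{(x+g)\otimes(x+g)-x^2\,1\otimes1\big\}=\frac{g\otimes1+1\otimes g}4+\frac{g\otimes g}{4x}$$
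tends to $H$ in $\|\cdot\|$ as $x\to\infty$ and then $y\to\infty$. By Example 1, $e_2^{\rm lin}(\kappa)\le\frac12$.

For the lower bound, fix $N\in\mathbb N$ and $\theta,\delta\in(0,\frac12)$. Let $s_j=\theta^j$ for $1\le j\le N$, let $s_{N+1}=0$, and let $t_j=\frac12+\frac j{2N}$ for $0\le j\le N$. By Lemma 1,
$$\hat\mu=\frac1{2N}\sum_{j=1}^N\frac1{s_j}\big(\delta_{(s_j,t_j)}+\delta_{(t_j,s_j)}\big)$$
defines a measure of concordance $\kappa$ of degree one. Put $A_j=(s_{j+1},s_j]$ and $B_i=(t_{i-1},t_i]$ for $1\le i,j\le N$. On $A_j\times B_i$ we have $2Ns_jK=\sum_{l=i}^j\theta^{j-l}$, which is within $2\theta$ of $\mathbf 1_{\{i\le j\}}$.

Apply Proposition 2 to the partition formed by the $A_j$, the $B_i$ and $(\theta,\frac12]$, and index $R$, $a$ and $b$ by cells. Since $\bar K$ is symmetric, we may transpose $R$ if necessary and assume that $\sum\lambda_ia_i\le\epsilon/2$. Define
$$\mathbf x_j=\big(2Ns_jR(A_j,B_i)\big)_{i=1}^N,\qquad\xi_j=\max_i\big|(\mathbf x_j)_i-\mathbf 1_{\{i\le j\}}\big|.$$
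By (6), $b(B_i)\le2N\epsilon$, and so $\xi_j\le2\theta+2Ns_j\,a(A_j)+4N^2\theta\epsilon$. Since $s_j\le|A_j|/(1-\theta)$,
$$\frac1N\sum_{j=1}^N\xi_j\le2\theta+\Big(\frac1{1-\theta}+4N^2\theta\Big)\epsilon.$$

The vectors $\mathbf x_j$ lie in a space of dimension at most $n$. In the maximum norm, those with $\xi_j\le\frac12-\delta$ have norm at most $\frac32-\delta$ and mutual distances at least $2\delta$. The open balls of radius $\delta$ around them are disjoint and lie in the ball of radius $\frac32$. Comparing volumes shows that there are at most $(2/\delta)^n$ such indices $j$. Consequently,
$$2\theta+\Big(\frac1{1-\theta}+4N^2\theta\Big)e_n(\kappa)\ge\Big(\frac12-\delta\Big)\Big(1-\frac{(2/\delta)^n}N\Big).$$
Let $\theta\to0$, then $N\to\infty$, and finally $\delta\to0$. ∎

**Remark 2 (The examples must depend on $n$).** Every fixed $\kappa$ of degree one has $e_n^{\rm lin}(\kappa)\to0$. Indeed, restricting $\hat\mu$ to $[\delta,1]^2$ changes $K$ in norm by at most the integral of $\min(s,t)$ over the complement, which tends to zero with $\delta$. Proposition 1 with one block applies to the restriction, and Lemma 2 gives the claim.

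## 5 Correlation mixtures and monotone approximation

The linear combinations in Theorem 1 need not be monotone. For Gini's gamma and large $n$ they cannot be. Among monotone approximants, a direct discretization of the mixture of Koike & Hofert (2023) is optimal up to a constant.

**Theorem 4 (Monotone approximation of Gini's gamma).** For all $n\ge1$,
$$\frac1{144(n+2)}\le e_n^{\rm mon}(\gamma)\le e_n^{\rm mix}(\gamma)\le\frac1n.$$

*Proof.* Replace $k(s)=2(1-s)$ by its mean on each interval $((i-1)/n,i/n]$. This changes the kernel by at most $1/n$ everywhere. The new kernel belongs to a convex combination of $\beta_{i/(2n)}$, $i=1,\dots,n$, which proves the upper bound.

For the lower bound, apply Proposition 2 to a monotone $\Psi$ with $m=2(n+2)$ cells of equal length. Select the $n+2$ cells with the smallest $a_i+b_i$. They satisfy $a_i+b_i\le2\epsilon$, so the sums of $R^\Delta$ and $\bar K^\Delta$ over any rectangle of consecutive indices differ by at most $16\epsilon$.

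The $(n+1)\times(n+1)$ matrix $R^\Delta$ is singular, and hence not strictly diagonally dominant. Its entries are nonnegative by (7). Thus, for some $p$,
$$2R^\Delta_{pp}-\sum_qR^\Delta_{pq}\le0.$$
By (10), the same expression for $\bar K^\Delta$ is at least $2/(3m)$. Therefore $48\epsilon\ge2/(3m)$. ∎

When $\nu$ is spread over many tail scales, a logarithmic factor appears.

**Theorem 5 (Monotone approximation of generalized Gini's gamma).** For all $n\ge3$,
$$\frac{\log n}{800(4n+2)}\le\sup_\nu e_n^{\rm mon}(\gamma_\nu)\le\sup_\nu e_n^{\rm mix}(\gamma_\nu)\le\frac{6(1+\log n)}n.$$

*Proof.* We begin with the upper bound. Let $\theta=n^{-2/n}$ and $K_x=x^{-1}\mathbf 1_{(0,x]^2}$. For $\theta x\le x'\le x\le1$, the bounds in (2) give
$$\|K_x-K_{x'}\|\le x'\Big(\frac1{x'}-\frac1x\Big)+\frac{2(x-x')}x\le3(1-\theta)\le\frac{6\log n}n.$$
For $j\ge0$, put $w_j=\nu\{p:\theta^{j+1}<2p\le\theta^j\}$ and $\phi_j=\theta^{-j/2}\mathbf 1_{(0,\theta^j]}$. The kernel of $\gamma_\nu$ is then within $6(\log n)/n$ of $K'=\sum_jw_j\,\phi_j\otimes\phi_j$.

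We merge distant levels into one transform by setting
$$g_l=\sum_{j\equiv l\ ({\rm mod}\ n)}\sqrt{w_j}\,\phi_j,\qquad K''=\sum_{l=0}^{n-1}g_l\otimes g_l.$$
We have $\|\phi_j\otimes\phi_{j'}\|\le\theta^{|j-j'|/2}$ and $\theta^{n/2}=1/n$. The Cauchy–Schwarz inequality therefore gives
$$\|K''-K'\|\le\sum_{h\ne0}n^{-|h|}=\frac2{n-1}.$$
Since $K''\ge K'$, the number $Z=\sum_l\|g_l\|_2^2=\int_0^1K''(s,s)\,ds$ lies in $[1,1+2/(n-1)]$. By Example 1, $\Lambda_{K''}/Z$ is a convex combination of at most $n$ $G$-transformed rank correlations. It differs from $\Lambda_{K''}$ by at most $Z-1$. The total error is at most $6(\log n)/n+4/(n-1)\le6(1+\log n)/n$.

For the lower bound, let $m=4n+2$, and now put $\theta=n^{-2/m}$ and $h=1-\theta$. Then $mh\ge\log n\ge1$. Take $J_1=(0,\theta^{m-1}]$ and $J_i=(\theta^{m-i+1},\theta^{m-i}]$ for $2\le i\le m$. Let $k$ take the value
$$k_i=\frac{\theta^{i-m}}{1+(m-1)h}\quad\text{on }J_i.$$
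This function is non-increasing with integral one, so it defines a generalized Gini's gamma. We have $\bar K_{ij}=k_{\max(i,j)}$ and $\lambda_ik_i\ge1/(2m)$.

Apply Proposition 2 to a monotone $\Psi$. Since $\sum_i(a_i+b_i)/k_i\le2m\epsilon$, we can select $r=2n+1$ cells with $a_i+b_i\le4\epsilon k_i$. Write $y_p=k_{i_p}$, which decreases in $p$. The matrix $\bar K^\Delta$ is diagonal, with entries $y_p-y_{p+1}\ge hy_p$. Over any rectangle of consecutive indices that are all at least $p$, the sums of $R^\Delta$ and $\bar K^\Delta$ differ by at most $32\epsilon y_p$.

We may assume that $32\epsilon<h$, since the claim is otherwise immediate. The $2n\times2n$ matrix
$$Q_{pq}=R^\Delta_{pq}/\sqrt{y_py_q}$$
is nonnegative, has rank at most $n$, and satisfies $Q_{pp}\ge h-32\epsilon$.

To bound its off-diagonal entries, group the indices into the intervals $P_l=\{p\le2n:2^l\le y_p/y_r<2^{l+1}\}$, $l\ge0$. A group can be nonempty only if $2^l\le\theta^{-m}=n^2$. There are two kinds of entries above the diagonal.

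- For fixed $p\in P_l$, the entries with $q>p$ and $q\in P_l$ add up to at most $64\epsilon$, because $\sqrt{y_py_q}\ge y_p/2$. Their total over $p$ is at most $128n\epsilon$.
- For fixed $l$, the entries with $p\in P_l$ and $q>\max P_l$ add up to at most $32\epsilon\,2^{l+1}y_r/(2^{l/2}y_r)=64\epsilon\,2^{l/2}$. Their total over $l$ is at most $256n\epsilon$.

The same bounds hold below the diagonal, so $\sum_{p\ne q}Q_{pq}\le768n\epsilon$.

Let $P$ be the orthogonal projection onto the null space of $Q$. Its trace is at least $n$, its diagonal is nonnegative, and its entries lie in $[-1,1]$. Hence
$$0=\operatorname{tr}(QP)\ge n(h-32\epsilon)-768n\epsilon,$$
and thus $\epsilon\ge h/800\ge(\log n)/(800m)$. ∎

## 6 Conclusion

We obtained two groups of results. First, for measures of concordance of degree one, positive semi-definiteness of all $3\times3$ matrices guarantees approximation by $n$ correlations with error $O(n^{-3/2})$. This order is exact for Gini's gamma, and it is exact for $\gamma_\nu$ precisely when $\nu$ is not singular. Without the compatibility assumption, the worst-case error is $1/2$ for every $n\ge2$.

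Second, requiring the approximant to be a measure of concordance changes the optimal order to $1/n$ for Gini's gamma, and to $(\log n)/n$ in the worst case over generalized Gini's gammas. In both cases, nonlinear functions of correlations improve on finite mixtures by at most a constant factor.

Apart from the value $1/2$, we have not determined sharp constants. Our lower bounds do not cover correlations chosen adaptively from previously observed values. It also remains to find the worst-case order of monotone approximation over all measures of degree one with $\mathcal R_3(\kappa)\subseteq\mathcal P_3$.

## References

Ansari, J., Rockel, M. & Steinmaßl, S. (2026). The exact region determined by Spearman's rho and Gini's gamma. arXiv:2609.19890.

Bakhvalov, N. S. (1971). On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Computational Mathematics and Mathematical Physics*, 11(4), 244–249.

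Bazarkhanov, D. & Temlyakov, V. (2015). Nonlinear tensor product approximation of functions. *Journal of Complexity*, 31, 867–884. arXiv:1409.1403.

DeVore, R. A. (2007). Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23, 918–925.

Edwards, H. H. & Taylor, M. D. (2009). Characterizations of degree one bivariate measures of concordance. *Journal of Multivariate Analysis*, 100, 1777–1791.

Gluskin, E. D. (1974). On a problem concerning diameters. *Soviet Mathematics Doklady*, 15, 1592–1596.

Hofert, M. & Koike, T. (2019). Compatibility and attainability of matrices of correlation-based measures of concordance. *ASTIN Bulletin*, 49, 885–918.

Ivanović, I. D. (1981). Geometrical description of quantal state determination. *Journal of Physics A*, 14, 3241–3245.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11, 317–333.

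Koike, T. & Hofert, M. (2023). Matrix compatibility and correlation mixture representation of generalized Gini's gamma. *Canadian Journal of Statistics*, 51, 1111–1125. arXiv:2011.09053.

Kokol Bukovšek, D., Košir, T., Mojškerc, B. & Omladič, M. (2021). Spearman's footrule and Gini's gamma: Local bounds for bivariate copulas and the exact region with respect to Blomqvist's beta. *Journal of Computational and Applied Mathematics*, 390, 113385.

Maiorov, V. E. (1975). Discretization of the problem of diameters. *Uspekhi Matematicheskikh Nauk*, 30(6), 179–180.

Scarsini, M. (1984). On measures of concordance. *Stochastica*, 8, 201–218.

Vershik, A. M., Zatitskiy, P. B. & Petrov, F. V. (2014). Virtual continuity of measurable functions and its applications. *Russian Mathematical Surveys*, 69, 1031–1063.
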